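# Performance Limit of Modularity-in-Design: Retrofit Control with Nonlinear and Randomized Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller is an add-on subcontroller that keeps a stable network stable for every environment of its subsystem. Linear retrofit controllers obey an algebraic constraint that can rule out all control action. In this paper, we determine the best nominal $\mathcal L_2$-gain of a stable linear subsystem over all causal retrofit controllers, including nonlinear and randomized ones. The environment may be nonlinear and time-varying. Stability is required for every random seed, and performance is measured in mean square for disturbances that do not depend on the seed.

Suppose that the closed-loop gain must be $O(\Gamma(\delta))$ in environments of gain $\delta$, where $\Gamma$ is nondecreasing and $\Gamma(\delta)\ge\delta$. We prove that the optimum depends on $\Gamma$ only through the convergence of $\int^\infty d\delta/(\delta\log\Gamma(\delta))$. If the integral diverges, as it does for polynomials, the optimum is that of deterministic controllers obeying a nonlinear form of the known constraint. Under a rank condition, this equals the optimum of linear retrofit controllers. If the integral converges, the optimum is that of unconstrained $\mathcal H_\infty$ control.

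The latter value is approached by a model-free random gate. Such gates preserve the finite-gain stability of nonlinear networks under any finite collection of independently designed finite-gain subcontrollers. In a linear network, gates with a shared seed reproduce any stabilizing linear decentralized design to any mean-square accuracy.

## I. Introduction

Modular design lets independent designers upgrade a large system, each knowing only one part of it. It is usually contrasted with integral design, in which one designer has the whole model. A basic question is how much performance must be given up for this independence. For linear quadratic control with limited model information, the question was posed in [5].

Retrofit control [1], [2] builds modularity on one piece of global knowledge: the network is stable before the upgrade. Ishizaki, Sasahara, Inoue, Kawaguchi, and Imura [1] proved that a linear time-invariant (LTI) subcontroller of a stable subsystem preserves stability in every such network if and only if its stable Youla parameter satisfies

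$$G_{wu}QG_{yv}=0. \tag{1}$$

Here $v$ and $w$ are the interaction input and output of the subsystem. They also bounded the network gain by an affine function of a gain $\delta$ of the unknown environment. The parameterization has been extended to unstable subsystems and general measurements [3], and to designs that use an approximate environment model [4]. A sufficient construction for nonlinear subsystems is given in [2]. The necessity statements in this line of work concern LTI controllers. They leave open whether a controller that adapts, or switches itself off, can avoid the loss caused by (1).

On the other hand, several methods safeguard uncertified controllers. The switching rule of [6] bounds the average cost of a linear plant under independent noise, and loses little when the uncertified gain is stabilizing. The method of [7] switches among candidates by using given stability parameters. The distributed neural controllers of [8] tolerate model errors that satisfy a small-gain condition. These results do not identify the best nominal gain compatible with uncertainty of unlimited size.

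We determine that gain. The answer is decided by the rate $\Gamma(\delta)$ at which the closed-loop gain may deteriorate, through the integral

$$\mathcal I(\Gamma):=\int_2^\infty\frac{d\delta}{\delta\log\Gamma(\delta)}. \tag{2}$$

There are three contributions. The first two concern a stable LTI subsystem whose environment may vary in time.

First, if $\mathcal I(\Gamma)=\infty$, no causal controller improves on the deterministic controllers that satisfy a nonlinear version of (1). Suppose, in addition, that $G_{wu}$ has full column rank, as in the power system of [1]. Then the linear output-rectifying controllers of [1] approach the optimum over all controllers with any polynomial guarantee.

Second, if $\mathcal I(\Gamma)<\infty$, randomized retrofit controllers approach the unconstrained $\mathcal H_\infty$ optimum in mean square. This holds even if (1) forces $Q=0$. Deterministic controllers cannot pass the first limit, however large $\Gamma$ is.

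Third, the construction is modular. Each designer multiplies the output of an arbitrary finite-gain subcontroller by a function of that output's accumulated energy. Every finite-gain network then remains finite-gain stable, and no model, gain bound, or communication is needed.

Several ingredients have precedents. That nonlinear controllers do not improve the unconstrained $\mathcal H_\infty$ optimum is due to [9]. Building a destabilizing time-varying operator along a trajectory is the method of converse small-gain theorems [10]. Gains scheduled on accumulated energy appear in universal adaptive control [11], [12], and small-gain conditions that hold only on intervals appear in [13]. Random shifts on a logarithmic scale are standard in online algorithms [14], and an expected gain is used for randomized dual control in [15]. To our knowledge, the gate, the test (2), and the resulting limits are new.

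Section II formulates the problem. Section III states the limit for one designer and proves its lower bounds. Section IV constructs the gate for multiple designers. Section V returns to an example, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** The set of stable proper real rational matrices is $\mathcal{RH}_\infty$, with norm $\|\cdot\|_\infty$. Ranks, kernels, and images of transfer matrices are taken over the rational functions. Signals belong to $\mathcal L_{2e}$, the locally square-integrable functions on $[0,\infty)$. We write $\|f\|_t$ for the $\mathcal L_2[0,t]$ norm and $\|f\|$ for the $\mathcal L_2$ norm. An operator $F$ has *gain at most* $c$ if it is causal and $\|F(f)\|_t\le c\|f\|_t$ for all $f$ and $t$. The letter $c$ denotes constants that may change from line to line.

## II. Preliminaries

### A. Motivating Example

Consider the subsystem

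$$\dot x=-x+v+d+u,\qquad w=z=y=x. \tag{3}$$

In isolation, the feedback $u=-ky$ reduces the gain from $d$ to $z$ to $1/(1+k)$. However, (1) admits only $Q=0$, which leaves the gain at one. The measurement does not distinguish a disturbance, which calls for action, from the controller's own action returning through the environment.

One may try to apply the feedback and switch it off when the signals grow. But a growing disturbance produces the same measurement, and switching off then forfeits the performance. We seek the exact outcome of this conflict.

### B. Problem Formulation

*1) System description.* As in [1], a subsystem $G$ maps $(v,d,u)$ to $(w,z,y)$, with blocks $G_{wv}$, $G_{wd}$, and so on. The signals $d$, $z$, $u$, and $y$ are the disturbance, evaluation output, control input, and measurement.

**Assumption 1.** The subsystem satisfies $G\in\mathcal{RH}_\infty$.

Let $n$ be measurement noise, and put $\check y=y+n-G_{yu}u$ and $\check w=w-G_{wv}v$. We describe the controller and the environment by their Youla parameters $Q$ and $\overline Q$:

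$$\begin{aligned}
u&=Q(\check y), & \check y&=G_{yv}v+G_{yd}d+n,\\
v&=\overline Q(\check w), & \check w&=G_{wu}u+G_{wd}d.
\end{aligned} \tag{4}$$

This representation remains valid for nonlinear systems [16]. A controller stabilizes the isolated subsystem exactly when $Q$ has finite gain. Likewise, the preexisting system is finite-gain stable exactly when $\overline Q$ has finite gain.

Accordingly, an *environment* is any finite-gain operator $\overline Q$. This class is larger than the class $\mathcal{RH}_\infty$ used in [1]. The enlargement is natural here, because the environment contains the other designers' controllers, which may now be nonlinear. Section III-C treats LTI environments separately.

A *controller* is a family $Q=(Q_\theta)$ of operators with a common finite gain, indexed by a random seed $\theta$. We require $\theta\mapsto Q_\theta(y)$ to be measurable in each $\mathcal L_2[0,t]$. A controller is *deterministic* if it does not depend on $\theta$. Closed-loop bounds are asserted for every solution of the loop equations. Remark 2 discusses the existence of solutions.

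*2) Design problem.* A *growth bound* is a nondecreasing function $\Gamma:[1,\infty)\to\mathbb R$ with $\Gamma(\delta)\ge\delta$.

**Definition 1.** A controller is a *$\Gamma$-retrofit controller* if there is $c$ such that

$$\|u\|_t\le c\,\Gamma(\delta)\,(\|d\|_t+\|n\|_t) \tag{5}$$

for every seed, every $\delta\ge1$, every environment of gain at most $\delta$, every solution of (4), and every $t$.

The bound (5) implies finite gain to all the other signals. We evaluate performance at $\overline Q=0$. From now on, $y$ also denotes a generic input of $Q$.

**Definition 2.** The *nominal gain* $J(Q)$ is the infimum of all $\gamma\ge0$ for which there is $b$ such that

$$\bigl(\mathbb E\|G_{zd}d+G_{zu}Q_\theta(y)\|_t^2\bigr)^{1/2}\le\gamma\|d\|_t+b\|y-G_{yd}d\|_t \tag{6}$$

for all deterministic signals $d,y$ and all $t$.

The last term only requires some finite sensitivity to noise. For $Q\in\mathcal{RH}_\infty$, we have $J(Q)=\|G_{zd}+G_{zu}QG_{yd}\|_\infty$.

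**Problem 1.** For each growth bound $\Gamma$, find the infimum $J^\star(\Gamma)$ of $J(Q)$ over all $\Gamma$-retrofit controllers.

**Remark 1.** Performance can be evaluated at any nominal environment $\overline Q_0\in\mathcal{RH}_\infty$. Write $v=\overline Q_0\check w+\tilde v$ and subtract $G_{yv}\overline Q_0G_{wu}u$ from $\check y$. This gives a loop of the form (4) with the same $G_{wu}$ and $G_{yv}$, in which $\delta$ bounds the gain of $\overline Q-\overline Q_0$. Thus, Problem 1 includes design with an approximate model of the whole network.

## III. Performance Limit from Perspective of Single Designer

### A. Characterization of Optimal Performance

The Smith form over $\mathcal{RH}_\infty$ [17] provides the following matrices, whose blocks may be empty:

- $R,R^+\in\mathcal{RH}_\infty$ with $\ker R=\operatorname{im}G_{yv}$ and $RR^+=I$;
- $V=\operatorname{col}(S,S')$ with $V,V^{-1}\in\mathcal{RH}_\infty$ and $\ker S=\ker G_{wu}$.

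The matrix $R$ is an output rectifier in the sense of [1]: it removes the effect of $v$ from the measurement. The signal $Su$ is the part of the input that reaches the environment, and $G_{wu}=G'S$ for some $G'\in\mathcal{RH}_\infty$.

Our nonlinear version of (1) is the existence of $c$ such that

$$\|G_{wu}Q(y)\|_t\le c\|Ry\|_t\quad\text{for all }y,t. \tag{7}$$

For LTI controllers, (7) implies (1) by taking $y=G_{yv}v$. Conversely, (1) gives $G_{wu}Q=G_{wu}QR^+R$, and hence (7). Define

$$\begin{aligned}
\gamma_{\rm free}&:=\inf\{J(Q):Q\in\mathcal{RH}_\infty\},\\
\gamma_{\rm lin}&:=\inf\{J(Q):Q\in\mathcal{RH}_\infty\text{ satisfies (1)}\},\\
\gamma_{\rm ret}&:=\inf\{J(Q):Q\text{ is a deterministic controller satisfying (7)}\}.
\end{aligned}$$

The following theorem solves Problem 1.

**Theorem 1.** Let Assumption 1 hold, and let $\Gamma$ be a growth bound.

**(a)** If $\mathcal I(\Gamma)=\infty$, then $J^\star(\Gamma)=\gamma_{\rm ret}$.

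**(b)** If $\mathcal I(\Gamma)<\infty$, then $J^\star(\Gamma)=\gamma_{\rm free}$.

**(c)** If $G_{wu}$ has full column rank or $G_{yv}$ has full row rank, then $\gamma_{\rm ret}=\gamma_{\rm lin}$.

**(d)** Let $Q$ be deterministic. Suppose that, for each linear, possibly time-varying environment, every solution of (4) with $d,n\in\mathcal L_2$ has $u\in\mathcal L_2$. Then $J(Q)\ge\gamma_{\rm ret}$.

The origin of the integral can be explained informally. Consider a growing measurement that the environment could have produced, and index it by the logarithm of its size. To stop an environment of gain $e^\ell$, the controller must withhold its action over an interval of length about $\ell$ on this axis. By (5), such an interval must occur in every window of length about $p(\ell)=\log\Gamma(e^\ell)$. Summing over $\ell$, the inactive length per unit of active length is at least of order $\int^\infty d\ell/p(\ell)$, which is (2). If this integral diverges, the controller is inactive at almost all scales. If it converges, the inactive scales can be made rare, and a random shift makes any given disturbance unlikely to meet them.

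### B. Limit Under Divergent Integral

We call a deterministic controller $\Phi$ *silent* if, for all $y$ and $t$,

$$Ry=0\text{ on }[0,t]\quad\Longrightarrow\quad S\Phi(y)=0\text{ on }[0,t]. \tag{8}$$

The following three lemmas are proved in Appendices A–C, under Assumption 1. The first is the main step.

**Lemma 1.** Suppose that $Q$ is a $\Gamma$-retrofit controller with $\mathcal I(\Gamma)=\infty$, or that $Q$ satisfies the hypothesis of Theorem 1(d). Then, for every $\gamma>J(Q)$, there is a silent controller $\Phi$ with $J(\Phi)\le\gamma$.

**Lemma 2.** Every silent controller $\Phi$ satisfies $\gamma_{\rm ret}\le J(\Phi)$.

**Lemma 3.** Let $B,B^+,C,C^+\in\mathcal{RH}_\infty$ satisfy $B^+B=I$ and $CC^+=I$. Let $\Phi$ be a deterministic controller with $\Phi=BB^+\Phi$, such that $\Phi(y)=0$ on $[0,t]$ whenever $Cy=0$ on $[0,t]$. Then

$$\inf_{X\in\mathcal{RH}_\infty}J(BXC)\le J(\Phi).$$

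*Proof of Theorem 1(a), (c), and (d).* Lemmas 1 and 2 give (d) and the inequality $J^\star(\Gamma)\ge\gamma_{\rm ret}$ in (a).

Conversely, let $Q$ satisfy (7). Since $R\check y=R(G_{yd}d+n)$, we have $\|\check w\|_t\le c(\|d\|_t+\|n\|_t)$. Hence $v$, $\check y$, and $u$ are bounded by $c\delta(\|d\|_t+\|n\|_t)$. Thus, $Q$ is a $\Gamma$-retrofit controller for every growth bound, which proves (a).

For (c), the inequality $\gamma_{\rm ret}\le\gamma_{\rm lin}$ is immediate. Let $\gamma>\gamma_{\rm ret}$. By (a) with $\Gamma(\delta)=\delta$ and Lemma 1, there is a silent $\Phi$ with $J(\Phi)\le\gamma$.

If $G_{wu}$ has full column rank, we may take $S=I$, and Lemma 3 applies with $B=I$ and $C=R$. If $G_{yv}$ has full row rank, then $R$ is empty and $S\Phi=0$. Lemma 3 then applies with $B=V^{-1}\operatorname{col}(0,I)$, $B^+=S'$, and $C=I$. In both cases, every $BXC$ satisfies (1). Therefore, $\gamma_{\rm lin}\le\gamma$. ∎

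Part (b) is proved in Section IV-C.

### C. Time-Invariant Environments

The controllers of Theorem 1(b) are in particular stable for all the LTI environments of [1]. The lower bounds above use time-varying environments. When both rank conditions hold, a single lightly damped mode already defeats every deterministic improvement.

**Proposition 1.** Let Assumption 1 hold, let $G_{wu}$ have full column rank, and let $G_{yv}$ have full row rank. Suppose that a deterministic controller satisfies $J(Q)<\|G_{zd}\|_\infty$. Then there is a stable second-order LTI environment such that, with $d=n=0$, every solution starting from a nonzero environment state grows exponentially.

The proof, in Appendix D, is in the spirit of the instability criteria of [18].

## IV. Gated Control from Perspective of Multiple Designers

### A. Definition of Gate

We now consider $N$ designers and drop linearity. The signals $u$, $y$, and $z$ stack the local signals, and $d$ collects all exogenous inputs, including noise.

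**Assumption 2.** The preexisting network $(d,u)\mapsto(z,y)$ has finite gain. Each designer has a finite-gain candidate subcontroller $a_i=K_i(y_i,u_i)$.

The signal $a_i$ is the input that the candidate requests. A designer who does not participate has $K_i=0$. Applying $u=a$ may destabilize the network. Assumption 2 only gives a constant $g\ge1$, unknown to the designers, such that

$$\|a\|_t\le g(\|d\|_t+\|u\|_t)\quad\text{for all }d,u,t. \tag{9}$$

Fix a growth bound with $\mathcal I(\Gamma)<\infty$, and put $p_k:=\log\Gamma(\exp 2^{k-2})$. By monotonicity,

$$\frac{2^{k-3}}{p_k}\le\int_{2^{k-3}}^{2^{k-2}}\frac{dx}{\log\Gamma(e^x)},
\qquad\text{and hence}\qquad\sum_{k\ge1}\frac{2^k}{p_k}<\infty. \tag{10}$$

The $i$th designer chooses an integer $\kappa_i\ge1$ and draws one seed $\theta_i$ uniformly from $[0,1]$. The joint law of the seeds is arbitrary. Define

$$Z_i:=\bigcup_{k\ge\kappa_i}\ \bigcup_{j\in\mathbb Z}\bigl[(j+\theta_i)p_k,\ (j+\theta_i)p_k+2^k\bigr]$$

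and $\sigma_i(x):=\min\{1,\operatorname{dist}(x,Z_i)\}$.

**Definition 3.** The *gated subcontroller* applies

$$u_i(t)=\sigma_i(\log\|a_i\|_t)\,a_i(t), \tag{11}$$

with $u_i(t)=0$ if $\|a_i\|_t=0$. The gates are *shared* if all designers use the same pair $(\kappa,\theta)$.

The gate has one dynamic state, the energy $\|a_i\|_t^2$. Sharing requires only a prior agreement on $(\kappa,\theta)$.

### B. Stability and Performance

We say that the candidates *are stabilizing* if, after enlarging $g$ if necessary,

$$\|a\|_t\le g(\|d\|_t+\|u-a\|_t)\quad\text{for all }d,u,t. \tag{12}$$

This is finite-gain stability of the ungated loop, with $u-a$ regarded as an actuator error.

**Theorem 2.** Let Assumption 2 hold, let $\mathcal I(\Gamma)<\infty$, and let every designer use (11).

**(a)** There is $c$, depending only on $g$, $N$, $\Gamma$, and the $\kappa_i$, such that $\|u\|_t\le c\|d\|_t$ for all seeds, all $d$, and all $t$. For shared gates, one can take

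$$c=\sqrt N\max\Bigl\{e^{p_\kappa},\ \Gamma\bigl((3g\sqrt N)^{1/2}\bigr)\Bigr\}. \tag{13}$$

**(b)** Suppose that (12) also holds. For every $\varepsilon\in(0,1)$, there is $\kappa_0=\kappa_0(\varepsilon,g,N,\Gamma)$ with the following property. If all $\kappa_i\ge\kappa_0$, then, for each deterministic $d$ and each $t$,

$$\|u-a\|_t\le\varepsilon\|d\|_t\quad\text{with probability at least }1-\varepsilon.$$

For shared gates, we also have $\mathbb E\|u-a\|_t^2\le\varepsilon^2\|d\|_t^2$.

Both parts follow from one lemma. We apply it to $u$ for stability and to $u-a$ for performance.

**Lemma 4.** Let continuous functions $\phi_i:\mathbb R\to[-1,1]$ all vanish on $[x,x+\ell]$, and put $f_i(\tau)=\phi_i(\log\|a_i\|_\tau)a_i(\tau)$. Suppose that

$$\|a\|_\tau\le g(\rho+\|f\|_\tau)\ \text{ for }\tau\le t,\qquad g(\rho+\sqrt Ne^x)<e^{x+\ell}.$$

Then $\|f\|_t\le\sqrt Ne^x$.

*Proof.* Let $\tau\le t$ satisfy $\|a\|_\tau\le e^{x+\ell}$. On $[0,\tau]$, the signal $f_i$ can be nonzero only on the initial interval where the running norm of $a_i$ is below $e^x$. Therefore, $\|f\|_\tau\le\sqrt Ne^x$, and the hypotheses give $\|a\|_\tau<e^{x+\ell}$. The function $\|a\|_\tau$ is continuous and starts at zero, so it cannot reach $e^{x+\ell}$ on $[0,t]$. The bound on $f$ thus holds at $\tau=t$. ∎

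*Proof of Theorem 2.* Put $\ell:=\log(3g\sqrt N)$. With this length, the numerical condition in Lemma 4 holds whenever $e^x\ge\rho$.

**(a)** Set $\ell_0=\ell$. Given $\ell_{i-1}$, take the least $k\ge\kappa_i$ with $2^k\ge\ell_{i-1}$, and set $\ell_i=p_k+2^k$. For every seed, each interval of length $\ell_i$ contains an interval of length $\ell_{i-1}$ on which $\sigma_i=0$. Hence each interval of length $\ell_N$ contains an interval of length $\ell$ on which all the gates vanish.

For $\rho>\|d\|_t$, choose such an interval inside $[\log\rho,\log\rho+\ell_N]$. Lemma 4 with $\phi_i=\sigma_i$ and (9) gives $\|u\|_t\le\sqrt Ne^{\ell_N}\rho$. Let $\rho$ decrease to $\|d\|_t$.

For shared gates, take the least $k\ge\kappa$ with $2^k\ge\ell$. A common zero interval of length $2^k$ starts in $[\log\rho,\log\rho+p_k]$, so the gain is at most $\sqrt Ne^{p_k}$. Either $k=\kappa$, or $2^{k-2}<\ell/2$ and $e^{p_k}\le\Gamma(e^{\ell/2})$. This proves (13).

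**(b)** Put $\rho=\|d\|_t$. If $\rho=0$, then $u=a=0$ on $[0,t]$ by (a) and (9). Otherwise, let

$$\eta=\varepsilon/2,\qquad x=\log(\eta\rho/\sqrt N),\qquad L=\log(3g\sqrt N/\eta).$$

If every $\sigma_i$ equals one on $[x,x+L]$, Lemma 4 with $\phi_i=\sigma_i-1$ and (12) gives $\|u-a\|_t\le\eta\rho$. This event fails only if an interval of some $Z_i$ comes within distance one of $[x,x+L]$. By the union bound, the probability of failure is at most

$$\pi:=N\sum_{k\ge\kappa_0}\frac{2^k+L+2}{p_k}.$$

By (10), $\pi\to0$ as $\kappa_0\to\infty$, uniformly in $d$ and $t$. This proves the first claim.

For shared gates, we need a bound that holds for all seeds and is independent of $\kappa$. Assume $2^\kappa\ge2\ell$, and let

$$W=[\log\rho+\ell+1,\ \log\rho+2\ell+1].$$

If $\sigma=1$ on $W$, Lemma 4 and (12) give $\|u-a\|_t\le\sqrt Ne^{\ell+1}\rho$. Otherwise, some $\xi\in Z$ lies within distance one of $W$. Since $\xi$ belongs to an interval of $Z$ of length at least $2\ell$, the set $Z$ contains $[\xi-\ell,\xi]$ or $[\xi,\xi+\ell]$. Either interval starts in $[\log\rho,\log\rho+2\ell+2]$. Lemma 4 and (9) then give $\|u\|_t\le\sqrt Ne^{2\ell+2}\rho$.

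Using (9) once more, we obtain $\|u-a\|_t\le M\rho$ in both cases, with $M$ depending only on $g$ and $N$. Thus,

$$\mathbb E\|u-a\|_t^2\le(\eta^2+M^2\pi)\rho^2\le\varepsilon^2\rho^2$$

for large $\kappa_0$. ∎

### C. Recovery of Integral Design

*Proof of Theorem 1(b).* Take $Q_0\in\mathcal{RH}_\infty$, and let $Q$ be the gate applied to $a=Q_0\check y$. Use Theorem 2 with $N=1$ and exogenous input $(d,n)$. In an environment of gain at most $\delta$, (9) holds with $g=c\delta$. Since $\sqrt{3c\delta}\le\max\{3c,\delta\}$, the bound (13) implies (5).

For $\overline Q=0$, the request $a$ does not depend on $u$, so (12) holds. Moreover,

$$z=(G_{zd}+G_{zu}Q_0G_{yd})d+G_{zu}Q_0n+G_{zu}(u-a).$$

Theorem 2(b) gives $J(Q)\le J(Q_0)+\varepsilon\|G_{zu}\|_\infty$ for large $\kappa$. Hence $J^\star(\Gamma)\le\gamma_{\rm free}$.

Conversely, for any controller $Q$, the mean $\Phi(y)=\mathbb EQ_\theta(y)$ satisfies $J(\Phi)\le J(Q)$ by Jensen's inequality. Lemma 3 with $B=I$ and $C=I$ gives $\gamma_{\rm free}\le J(Q)$. ∎

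The same argument recovers the response of an entire decentralized design.

**Proposition 2.** Let $P\in\mathcal{RH}_\infty$ be a nominal network. Let a proper rational decentralized controller internally stabilize $P$, with closed-loop map $T_{zd}$. For every $\varepsilon>0$, there are subcontrollers with shared gates such that

$$\mathbb E\|z-T_{zd}d\|_t^2\le\varepsilon^2\|d\|_t^2$$

in the network $P$, for all deterministic $d$ and all $t$. For every seed, every subset of these subcontrollers preserves the finite-gain stability of every finite-gain network with the same ports.

*Proof.* Write the $i$th block of the controller as a left coprime fraction $M_i^{-1}U_i$ with $M_i(\infty)=I$. Use the anti-windup realization $a_i=U_iy_i+(I-M_i)u_i$ of [19], which has finite gain. The stability claim is Theorem 2(a).

Let $M$ and $U$ be the corresponding block-diagonal matrices. Internal stability means that $H=(M-UP_{yu})^{-1}\in\mathcal{RH}_\infty$. Since $u-a=Mu-Uy$, we have

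$$u=HUP_{yd}d+H(u-a),\qquad z=T_{zd}d+P_{zu}H(u-a).$$

The first identity gives (12). The second and Theorem 2(b) give the claim. ∎

**Remark 2.** The gate is globally Lipschitz on each $\mathcal L_2[0,t]$. For two requests $a,a'$, put $m=|a|+|a'|$. The inequality $\min\{1,\log(1/r)\}\le2(1-r)$ for $0<r\le1$ gives

$$\bigl|\sigma(\log\|a\|_t)-\sigma(\log\|a'\|_t)\bigr|\le\frac{4}{\|m\|_t^2}\int_0^t m\,|a-a'|\,d\tau.$$

Hardy's inequality for the measure $m^2d\tau$ then gives the Lipschitz constant $9$. By contraction on short intervals, the gated loop has a unique global solution whenever $u\mapsto a$ is a strictly proper LTI system plus an exogenous signal. The environments used to prove Lemma 1 give a unique solution for every causal controller. We claim no continuity for the controllers constructed in Lemmas 1 and 2.

## V. Illustrative Example

For the subsystem (3), we have $\gamma_{\rm free}=0$ and $\gamma_{\rm ret}=\gamma_{\rm lin}=1$. Theorem 1 gives the following values.

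| Growth bound for large $\delta$ | $\mathcal I(\Gamma)$ | Deterministic infimum | $J^\star(\Gamma)$ |
|---|---|---|---|
| $\delta^m$, $m\ge1$ | infinite | 1 | 1 |
| $\delta^{\log\log\delta}$ | infinite | 1 | 1 |
| $\delta^{(\log\log\delta)^{1+\varepsilon}}$, $\varepsilon>0$ | finite | 1 | 0 |

Between the last two rows, the optimum changes from no attenuation to arbitrarily strong attenuation. Proposition 1 shows that the gap between deterministic and randomized controllers persists if only LTI environments are admitted.

Measuring the interaction does not remove the gap when the disturbance arrives through it. If the measurement in (3) is $(x,v+d)$, then $G_{yd}=G_{yv}$, and the table is unchanged.

## VI. Concluding Remarks

For a stable linear subsystem in an unknown, possibly time-varying environment, the price of preserving stability is decided by one integral. Under any polynomial guarantee, and under either rank condition, linear retrofit control cannot be improved by adaptation, switching, or randomization. Once the integral converges, a random gate removes the price in mean square, and gated subcontrollers can be combined without coordination.

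The guaranteed gain of a gated network can be very large when the candidates are destabilizing. Theorem 1(a) shows that superpolynomial growth is unavoidable for every controller that improves on $\gamma_{\rm ret}$. Two questions are not settled here: whether $\gamma_{\rm ret}=\gamma_{\rm lin}$ when both rank conditions fail, and which growth bounds randomized controllers need when only LTI environments are admitted.

## Appendix A: Proof of Lemma 1

Let $c_0$ bound the gain of $Q$, and let (6) hold with $\gamma$ and $b$. A *test* is a pair $(v,\psi)$ of compactly supported $\mathcal L_2$ signals with $\|\psi\|=1$. Fix tests $(v^j,\psi^j)$, $j=1,\dots,q$, supported in $[0,T]$. Fix $\eta\in(0,1)$, and put $\lambda=1+1/\eta$. Constants $c\ge1$ may depend on $G$, $Q$, $b$, and the tests. They do not depend on $\eta$, the seed, or the indices below.

*Step 1: A train of growing tests.* Let $D$ denote the delay by $T$. For a seed $\theta$ and a sequence $j_0,j_1,\ldots$ in $\{1,\dots,q\}$, define

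$$v_k=\lambda^kD^kv^{j_k},\qquad\psi_k=D^k\psi^{j_k},\qquad h_k=G_{yv}\sum_{i<k}v_i,$$

$$u=Q_\theta\Bigl(G_{yv}\sum_{k\ge0}v_k\Bigr),\qquad X_k=\lambda^{-k}\langle\psi_k,G_{wu}u\rangle.$$

Then $\|h_k\|\le c\eta\lambda^k$ and $|X_k|\le c$. By causality, $X_k$ depends only on $\theta,j_0,\dots,j_k$. Call $k$ *active* if $|X_k|>\eta$.

*Step 2: The environment can reproduce the train.* Let $k_0<\dots<k_m$ be active indices whose successive gaps are at most $\ell$. Define

$$\overline Q(w)=\sum_{i<m}\frac{\langle\psi_{k_i},w\rangle}{\lambda^{k_i}X_{k_i}}\sum_{k_i<k\le k_{i+1}}v_k. \tag{14}$$

The $i$th term reads $w$ on $[k_iT,(k_i+1)T]$ and writes only afterwards. Thus, $\overline Q$ is linear and causal, and (4) is uniquely solvable block by block. The $\psi_{k_i}$ are orthonormal, and the written signals have disjoint supports. Hence the gain of $\overline Q$ is at most $c\lambda^\ell/\eta\le c\lambda^{\ell+1}$.

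Take $d=0$ and $n=h_{k_0+1}$. Substitution shows that the solution of (4) has $v=\sum_{k_0<k\le k_m}v_k$ and $\check y=h_{k_m+1}$. Its control input agrees with $u$ up to time $(k_m+1)T$.

*Step 3: Some test receives almost no response.* First, let $Q$ be a $\Gamma$-retrofit controller with $\mathcal I(\Gamma)=\infty$. Applying (5) to the solution in Step 2 gives

$$\eta\lambda^{k_m}<|\langle\psi_{k_m},G_{wu}u\rangle|\le c\,\Gamma(c\lambda^{\ell+1})\,\eta\lambda^{k_0+1}.$$

Consequently,

$$m\le k_m-k_0<m_\ell:=\bigl\lceil2+\log_\lambda\bigl(c\,\Gamma(c\lambda^{\ell+1})\bigr)\bigr\rceil.$$

Among any $m_\ell$ successive gaps between active indices, one therefore exceeds $\ell$. Moreover,

$$\int_{c\lambda^{\ell+1}}^{c\lambda^{\ell+2}}\frac{d\delta}{\delta\log\Gamma(\delta)}\le\frac{\log\lambda}{\log\Gamma(c\lambda^{\ell+1})},$$

so $\sum_\ell1/m_\ell=\infty$. If there are infinitely many active indices $k_0<k_1<\cdots$, then

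$$k_M-k_0\ge\sum_{\ell\ge1}\#\{i<M:k_{i+1}-k_i>\ell\}\ge\sum_{\ell\ge1}\lfloor M/m_\ell\rfloor.$$

It follows that $k_M/M\to\infty$. The active indices thus have density zero for every seed and every sequence.

Now choose the $j_k$ independently and uniformly, and independently of $\theta$. Since the $X_k$ are uniformly bounded, dominated convergence gives $\limsup_M M^{-1}\sum_{k<M}\mathbb E|X_k|\le\eta$. Fix $k$ with $\mathbb E|X_k|\le2\eta$. Then

$$\bigl|\mathbb E[X_k\mid j_k=j]\bigr|\le2q\eta,\qquad j=1,\dots,q, \tag{15}$$

and $h_k$, $j_k$, and $\theta$ are independent.

Second, let $Q$ satisfy the hypothesis of Theorem 1(d). Suppose that every finite prefix could be continued by an active index. Then there would be a sequence in which all indices are active. The infinite version of (14), with $k_i=i$, would be a linear environment of finite gain. With $n=h_1\in\mathcal L_2$, it would produce $u\notin\mathcal L_2$, a contradiction. Hence some prefix $j_0,\dots,j_{k-1}$ gives $|X_k|\le\eta$ for every $j_k$. Fixing this prefix yields (15) again.

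*Step 4: Averaging.* Define a causal map $\Phi_\eta$ by the decomposition

$$\lambda^{-k}\,\mathbb E\,Q_\theta(h_k+\lambda^kD^ky)=D^k\Phi_\eta(y)+r,$$

where $r$ is supported in $[0,kT]$. The gain bound gives $\|r\|\le c\eta$. We obtain

$$\begin{aligned}
\|\Phi_\eta(y)\|_t&\le c_0\|y\|_t+c\eta,\\
\|G_{zd}d+G_{zu}\Phi_\eta(y)\|_t&\le\gamma\|d\|_t+b\|y-G_{yd}d\|_t+c\eta,\\
|\langle\psi^j,G_{wu}\Phi_\eta(G_{yv}v^j)\rangle|&\le c\eta\qquad(j=1,\dots,q).
\end{aligned} \tag{16}$$

The first line follows from the gain bound, and the third from (15). For the second, condition on $h_k$, apply (6) with disturbance $\lambda^kD^kd$ at time $kT+t$, and use Jensen's inequality.

*Step 5: Passing to a limit.* Consider all maps with $\|\Phi(y)\|_t\le c_0\|y\|_t+1$. Give this set the topology of weak convergence of $\Phi(y)$ in $\mathcal L_2[0,t]$, for each $y$ and $t$. It is compact by Tychonoff's theorem. Causality and each inequality in (16) define closed subsets.

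For any finite set of tests, the errors in (16) can be made arbitrarily small. The finite intersection property therefore gives a causal $\Phi_0$ satisfying (16) with zero error for all tests. In particular, $G_{wu}\Phi_0(G_{yv}v)=0$ for each compactly supported $v$. Since $\Phi_0(G_{yv}v)\in\mathcal L_2$ and $\ker S=\ker G_{wu}$, taking Laplace transforms gives $S\Phi_0(G_{yv}v)=0$.

It remains to cover all signals with $Ry=0$ on $[0,t]$. Write $I-R^+R=G_{yv}Y$ with $Y$ rational. Choose $m\ge1$ such that $Y_\mu=(1+s/\mu)^{-m}Y$ is proper for $\mu>0$, and put

$$F_\mu=R^+R+G_{yv}Y_\mu=R^+R+(1+s/\mu)^{-m}(I-R^+R).$$

If $Ry=0$ on $[0,t]$, then $F_\mu y=G_{yv}v$ there, where $v$ is $Y_\mu y$ truncated to $[0,t]$. Hence $\Phi_0\circ F_\mu$ is silent. The $F_\mu$ have uniformly bounded gain, and $\|F_\mu y-y\|_t\to0$ as $\mu\to\infty$. By the same compactness argument, the maps $\Phi_0\circ F_\mu$ have a cluster point $\Phi$. It is causal and silent, has gain at most $c_0$, and satisfies (6) with $\gamma$ and $b$. ∎

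## Appendix B: Proof of Lemma 2

Let $\Phi$ be silent and satisfy (6) with $\gamma$ and $b$. We average copies of $\Phi$ that ignore the rectified signal up to different thresholds. Fix an integer $m\ge1$. Constants $c$ do not depend on $m$ or $k$. For $k\in\mathbb Z$, define

$$r_k(\tau)=(Ry)(\tau)\,\mathbf 1[\|Ry\|_\tau<2^k],\qquad u_k=\Phi(y-R^+r_k),$$

$$\phi_k(\tau)=\frac1m\mathbf 1[2^k\le\|y\|_\tau<2^{k+m}],\qquad Q(y)=V^{-1}\sum_k\phi_kVu_k.$$

We have $\|r_k\|_t\le\min\{2^k,\|Ry\|_t\}$ and $\|Vu_k\|_t\le c\|y\|_t$. The $k$th summand has norm at most $c2^{k+m}/m$, and it vanishes on $[0,t]$ if $2^k>\|y\|_t$. The sum thus converges absolutely in $\mathcal L_2[0,t]$ and defines a causal finite-gain operator.

If $2^k>\|Ry\|_t$, then $R(y-R^+r_k)=0$ on $[0,t]$, so $Su_k=0$ there by (8). Since $SQ(y)=\sum_k\phi_kSu_k$, summing over the remaining indices gives $\|SQ(y)\|_t\le c2^m\|Ry\|_t$. As $G_{wu}=G'S$, the controller $Q$ satisfies (7).

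To bound $J(Q)$, fix $t$ with $\|y\|_t>0$; otherwise $Q(y)=\Phi(y)=0$ on $[0,t]$. The signal $\bar u=\sum_k\phi_k(t)u_k$ is an average of $m$ signals with constant weights. Applying (6) to each of them and using $\sum_k\phi_k(t)2^k\le2\|y\|_t/m$, we get

$$\|G_{zd}d+G_{zu}\bar u\|_t\le\gamma\|d\|_t+b\|y-G_{yd}d\|_t+\frac cm\|y\|_t.$$

On $[0,t]$, the difference $V(Q(y)-\bar u)=\sum_k(\phi_k-\phi_k(t))Vu_k$ has two kinds of nonzero terms:

- If $2^{k+m}\le\|y\|_t$, the term has norm at most $c2^{k+m}/m$.
- If $2^k\le\|y\|_t<2^{k+m}$, the term is supported where $\|y\|_\tau<2^k$, so it has norm at most $c2^k/m$.

Both geometric sums are at most $c\|y\|_t/m$. Since $\|y\|_t\le c\|d\|_t+\|y-G_{yd}d\|_t$, we conclude that $J(Q)\le\gamma+c/m$. Let $m\to\infty$, and then let $\gamma$ decrease to $J(\Phi)$. ∎

## Appendix C: Proof of Lemma 3

We use the model-matching distance formula [20, Sec. 8.1]. Let $T_1,T_2,T_3\in\mathcal{RH}_\infty$, with $T_2$ left invertible and $T_3$ right invertible in $\mathcal{RH}_\infty$. Let $\mathcal H_2\subset\mathcal L_2(\mathbb R)$ consist of the signals that vanish at negative times. Then

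$$\inf_{X\in\mathcal{RH}_\infty}\|T_1+T_2XT_3\|_\infty
=\sup_{\substack{f\in\mathcal L_2(\mathbb R),\ \|f\|\le1\\T_3f\in\mathcal H_2}}\operatorname{dist}(T_1f,T_2\mathcal H_2). \tag{17}$$

If $B$ or $C$ is empty, then $\Phi=0$ and the lemma is immediate. Otherwise, take $\gamma>J(\Phi)$ and $\eta\in(0,1)$, and set

$$T_1=\begin{bmatrix}G_{zd}&0\\0&0\end{bmatrix},\quad
T_2=\begin{bmatrix}G_{zu}\\\eta I\end{bmatrix}B,\quad
T_3=C\begin{bmatrix}G_{yd}&\eta I\end{bmatrix}.$$

These matrices satisfy the invertibility conditions. For $f=(d,\nu)\in\mathcal H_2$, put $y=G_{yd}d+\eta\nu$ and $u'=B^+\Phi(y)$. By (6) and the finite gain of $\Phi$,

$$\|T_1f+T_2u'\|\le(\gamma+c\eta)\|f\|,$$

with $c$ independent of $\eta$. If $T_3f=Cy$ vanishes on $[0,\tau]$, so does $u'$. Translating time by $\tau$, we obtain

$$\operatorname{dist}(T_1f,T_2\mathcal H_2)\le(\gamma+c\eta)\|f\| \tag{18}$$

for all $f$ with $T_3f\in\mathcal H_2$ whose support is bounded below.

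Such signals are dense among those with $T_3f\in\mathcal H_2$. Indeed, let $T_3^+$ be a stable right inverse of $T_3$. The signal

$$f_\tau=(I-T_3^+T_3)(\mathbf 1_{[-\tau,\infty)}f)+T_3^+T_3f$$

is supported in $[-\tau,\infty)$, satisfies $T_3f_\tau=T_3f$, and tends to $f$ as $\tau\to\infty$. By (18), the infimum in (17) is therefore at most $\gamma+c\eta$. The upper left block of $T_1+T_2XT_3$ is $G_{zd}+G_{zu}BXCG_{yd}$. Letting $\eta\to0$ and then $\gamma\to J(\Phi)$ proves the claim. ∎

## Appendix D: Proof of Proposition 1

Choose $\omega>0$, complex unit vectors $d_0,z_0$, and $\gamma$ such that

$$\mu:=z_0^*G_{zd}(\mathrm i\omega)d_0>\gamma>J(Q).$$

We may assume that $G_{wu}$ and $G_{yv}$ have their full ranks at $\mathrm i\omega$. There are then vectors $v_0,w_0$ with $G_{yv}v_0=G_{yd}d_0$ and $w_0^*G_{wu}=z_0^*G_{zu}$ at $\mathrm i\omega$. For $\varepsilon\in(0,1)$, consider the environment

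$$\dot\xi=(\mathrm i\omega-\varepsilon^2)\xi-\varepsilon w_0^*\check w,\qquad v=2\Re(v_0\xi),\qquad\xi\in\mathbb C.$$

This is a stable real system of order two. Take a solution with $d=n=0$ and $\xi(0)\ne0$. All constants below are independent of $\varepsilon$ and $t$.

We have $\|u\|_t+\|\check w\|_t\le c\|\xi\|_t$, so $f:=\dot\xi-\mathrm i\omega\xi$ satisfies $\|f\|_t\le c\varepsilon\|\xi\|_t$. Put

$$\rho=|\xi(0)|+\sqrt\varepsilon\,\|\xi\|_t,\qquad
\Delta=\rho^2+\rho\|\xi\|_t\le c\bigl(\varepsilon^{-1/2}|\xi(0)|^2+\varepsilon^{1/2}\|\xi\|_t^2\bigr).$$

Integrating the derivatives of $|\xi|^2$ and $\xi^2$ gives $|\xi(t)|\le c\rho$ and $|\int_0^t\xi^2|\le c\Delta$.

For a stable proper rational $H$, the function $H_1(s)=(H(s)-H(\mathrm i\omega))/(s-\mathrm i\omega)$ is stable and strictly proper. The signal $H\xi-H(\mathrm i\omega)\xi$ is the response of $H_1$ to $f$ and an impulse of size $\xi(0)$. Its norm on $[0,t]$ is therefore at most $c\rho$.

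Let $d'=2\Re(d_0\xi)$ and $\zeta=2\Re(z_0\xi)$, and take inner products over $[0,t]$. The preceding estimates show that $\|d'\|_t^2$ and $\|\zeta\|_t^2$ are both $2\|\xi\|_t^2+O(\Delta)$, and that

$$\|\check y-G_{yd}d'\|_t\le c\rho,\qquad\langle\zeta,G_{zd}d'\rangle=2\mu\|\xi\|_t^2+O(\Delta).$$

Applying (6) to $(d',\check y)$ and using the Cauchy–Schwarz inequality, we obtain

$$\langle\zeta,G_{zu}u\rangle\le-2(\mu-\gamma)\|\xi\|_t^2+c\Delta. \tag{19}$$

The function $H=z_0^*G_{zu}-w_0^*G_{wu}$ vanishes at $\mathrm i\omega$. Thus, $Hu=\dot\chi-\mathrm i\omega\chi$, where $\chi=H_1u$ satisfies $\chi(0)=0$ and $|\chi(t)|+\|\chi\|_t\le c\|\xi\|_t$. Integration by parts gives

$$\int_0^t\bar\xi\,Hu=\bar\xi(t)\chi(t)-\int_0^t\bar f\chi=O(\Delta).$$

Hence the left side of (19) equals $2\Re\int_0^t\bar\xi\,w_0^*\check w+O(\Delta)$. For sufficiently small $\varepsilon$, it follows that

$$\begin{aligned}
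|\xi(t)|^2&=|\xi(0)|^2-2\varepsilon^2\|\xi\|_t^2-2\varepsilon\,\Re\int_0^t\bar\xi\,w_0^*\check w\\
&\ge\tfrac12|\xi(0)|^2+\varepsilon(\mu-\gamma)\|\xi\|_t^2.
\end{aligned}$$

This integral inequality yields $|\xi(t)|^2\ge\frac12|\xi(0)|^2e^{\varepsilon(\mu-\gamma)t}$. ∎

## References

[1] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, and J. Imura, "Modularity-in-design of dynamical network systems: Retrofit control approach," arXiv:1902.01625, 2019.

[2] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, and K. H. Johansson, "Retrofit control: Localization of controller design and implementation," *Automatica*, vol. 95, 2018.

[3] H. Sasahara, T. Ishizaki, and J. Imura, "Parameterization of retrofit controllers," arXiv:1911.04915, 2019.

[4] T. Ishizaki, T. Kawaguchi, H. Sasahara, and J. Imura, "Retrofit control with approximate environment modeling," *Automatica*, vol. 107, 2019.

[5] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, 2010.

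[6] Y. Lu and Y. Mo, "Safe and efficient switching mechanism design for uncertified linear controller," arXiv:2210.14595, 2022.

[7] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, "Online switching control with stability and regret guarantees," arXiv:2301.08445, 2023.

[8] D. Saccani, L. Massai, and G. Ferrari-Trecate, "Distributed performance boosting through neural control for plug-and-play networks," arXiv:2610.23292, 2026.

[9] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[10] J. S. Shamma, "The necessity of the small-gain theorem for time-varying and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[11] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

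[13] D. Angeli and A. Astolfi, "A tight small-gain theorem for not necessarily ISS systems," *Syst. Control Lett.*, vol. 56, 2007.

[14] M.-Y. Kao, J. H. Reif, and S. R. Tate, "Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem," *Inf. Comput.*, vol. 131, 1996.

[15] A. Rantzer, "Minimax optimal dual control – The single input case," arXiv:2604.18550, 2026.

[16] C. A. Desoer and R.-W. Liu, "Global parametrization of feedback systems with nonlinear plants," *Syst. Control Lett.*, vol. 1, 1982.

[17] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[18] R. W. Brockett and H. B. Lee, "Frequency-domain instability criteria for time-varying and nonlinear systems," *Proc. IEEE*, vol. 55, 1967.

[19] M. V. Kothare, P. J. Campo, M. Morari, and C. N. Nett, "A unified framework for the study of anti-windup designs," *Automatica*, vol. 30, 1994.

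[20] B. A. Francis, *A Course in $H_\infty$ Control Theory*. Springer, 1987.
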